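# Lipschitz Modulus of the Optimal Set Mapping in Convex Semi-Infinite Optimization via Subproblems with at Most $n$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex programs in $\mathbb R^n$ with continuous data and a compact metric index set. The right-hand side is perturbed in the supremum norm, and the remaining data may depend on a further parameter. Under the Slater condition, we prove that the Lipschitz modulus of the optimal set mapping is the upper limit of the moduli of nearby subproblems with at most $n$ constraints. No smoothness, uniqueness of solutions or Nürnberger-type condition is needed. With finitely many constraints, the nominal subproblems suffice. With infinitely many they need not, for any $n\ge2$, even for canonical perturbations under the extended Nürnberger condition. This gives a negative answer to a question of Cánovas, Hantoute, López and Parra. In that setting we obtain the exact modulus from limits of Jacobian matrices.

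**Key words:** *Lipschitz modulus, Aubin property, convex programming, semi-infinite programming, Helly's theorem*

**Mathematics Subject Classification:** *49J53, 90C25, 90C31, 90C34, 52A35*

## 1 Introduction

The aim of this paper is to recover the Lipschitz modulus of the optimal set mapping of a convex program in $\mathbb R^n$ from subproblems with at most $n$ constraints. Our starting point is a theorem of Cánovas, Hantoute, López and Parra [7, Thm. 3.6], which expresses this modulus as the maximum of the moduli of certain subproblems formed by $n$ active constraints. That theorem concerns finitely many constraints and canonical perturbations. It requires the *extended Nürnberger condition* (ENC), introduced in [10], under which every Karush–Kuhn–Tucker (KKT) representation involves at least $n$ constraints. Its validity for infinitely many constraints is posed in [7] as an open problem.

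Several related results are available. For linear programs, [6] gives the exact modulus in the finite case. In the semi-infinite case it gives a lower bound, which is shown to be exact under a hypothesis that always holds for $n\le3$. For convex semi-infinite programs under ENC, [9] provides lower and upper bounds by means of d.c. functions. More recently, Cánovas, Fukushima and Parra [4] have dispensed with ENC for canonically perturbed convex quadratic programs with finitely many linear constraints. They obtain a point-based formula and show that the nominal minimal KKT subproblems do not determine the modulus. In all these settings a finite modulus forces uniqueness of solutions. Without uniqueness, [2] computes the global Hoffman constant of the optimal set mapping of a finite linear program under right-hand side perturbations.

We work with the model

$$P(z,b):\qquad \operatorname{Inf}\ f(z,x)\quad\text{s.t.}\quad g_t(z,x)\le b_t,\quad t\in T. \tag{1.1}$$

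Throughout the paper, $T$ is a compact metric space, $b\in C(T,\mathbb R)$, and $z$ ranges over a convex subset $Z$ of a normed space. The real-valued functions $(z,x)\mapsto f(z,x)$ and $(t,z,x)\mapsto g_t(z,x)$ are continuous, and convex in $x\in\mathbb R^n$. The space $\mathbb R^n$ carries an arbitrary norm, with dual norm $\|\cdot\|_*$. The parameter $p=(z,b)$ is measured by $\|p\|:=\max\{\|z\|,\|b\|_\infty\}$.

A singleton $Z$ corresponds to right-hand side perturbations. *Canonical perturbations* correspond to

$$z=c\in Z=\mathbb R^n,\qquad f(c,x)=f_0(x)+\langle c,x\rangle,\qquad g_t(c,x)=g_t(x). \tag{1.2}$$

Model (1.1) also allows perturbations of the constraint functions themselves.

Let $\mathcal F(p)$ and $\mathcal F^*(p)$ be the feasible and optimal sets of $P(p)$. For a finite, possibly empty, set $D\subset T$ and $q=(z,\beta)\in Z\times\mathbb R^D$, consider the subproblem

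$$P_D(q):\qquad \operatorname{Inf}\ f(z,x)\quad\text{s.t.}\quad g_t(z,x)\le\beta_t,\quad t\in D,$$

with feasible set $\mathcal F_D(q)$ and optimal set $\mathcal F_D^*(q)$. We write $g_D:=(g_t)_{t\in D}$, $b_D:=(b_t)_{t\in D}$ and $p_D:=(z,b_D)$.

The *Lipschitz modulus* $\operatorname{lip}\mathcal M(p,x)$ of a multifunction $\mathcal M$ at a point $(p,x)$ of its graph is the infimum of those $\kappa\ge0$ for which there are neighborhoods $V$ of $p$ and $U$ of $x$ with

$$d(y,\mathcal M(p''))\le\kappa\|p'-p''\|\quad\text{for all }p',p''\in V,\ y\in\mathcal M(p')\cap U. \tag{1.3}$$

Here $\inf\varnothing=+\infty$, and finiteness of the modulus is the *Aubin property*. In the case (1.2), the Aubin property of $\mathcal F^*$ amounts to single-valuedness and Lipschitz continuity near $p$ [13, Cor. 4.7], so our modulus agrees with that of [7].

The paper is organized as follows. After the preliminaries of §2, we prove the main result, Theorem 3.3, in §3. It holds for (1.1) under the Slater condition. Corollary 3.4 deduces that, for finite $T$, the formula of [7] remains true without ENC and beyond canonical perturbations. Corollary 3.5 evaluates the modulus for linear semi-infinite programs under right-hand side perturbations, allowing multiple solutions. Section 4 deals with canonical perturbations. There we show that nearby minimal subproblems suffice, compute the modulus under ENC, and give a counterexample to the semi-infinite extension of [7, Thm. 3.6]. Section 5 contains the conclusions.

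## 2 Preliminaries

We fix $\bar p=(\bar z,\bar b)$ and $\bar x\in\mathcal F^*(\bar p)$. The symbol $\partial$ denotes the convex subdifferential with respect to $x$, and $\operatorname{cone}$ denotes the convex conical hull, with $\operatorname{cone}\varnothing=\{0_n\}$. For $x\in\mathcal F(p)$, the set of active indices is $T_p(x):=\{t\in T\mid g_t(z,x)=b_t\}$.

The *Slater constraint qualification* (SCQ) holds at $p$ if some point satisfies all constraints of $P(p)$ strictly. If it fails at $\bar p$, then $\mathcal F(\bar z,\bar b-\delta)=\varnothing$ for every constant $\delta>0$, and $\operatorname{lip}\mathcal F^*(\bar p,\bar x)=+\infty$. Hence nothing is lost by assuming it. When it holds at $\bar p$, the compactness of $T$ allows us to fix $x^0$ and $\varepsilon_0>0$ with

$$g_t(z,x^0)\le\bar b_t-2\varepsilon_0\quad\text{for all }t\in T\text{ and }\|z-\bar z\|<\varepsilon_0. \tag{2.1}$$

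Then every $P_D(q)$ with $\|q-\bar p_D\|<\varepsilon_0$ satisfies SCQ.

A finite set $D\subset T$ is called a *KKT set* at $(z,x)$ if

$$0_n\in\partial f(z,x)+\operatorname{cone}\Big(\bigcup_{t\in D}\partial g_t(z,x)\Big).$$

The next lemma combines the standard KKT theorem (see, e.g., [10]) with Carathéodory's theorem. It applies to subproblems as well.

**Lemma 2.1.** *Let $x\in\mathcal F(p)$. If $D\subset T_p(x)$ is a KKT set at $(z,x)$, then $x\in\mathcal F_D^*(p_D)$, and hence $x\in\mathcal F^*(p)$. Conversely, if $x\in\mathcal F^*(p)$ and SCQ holds at $p$, such a set $D$ exists with $|D|\le n$.*

**Lemma 2.2.** *Let $D$ be finite and let $P_D(q)$, with $q=(z,\beta)$, satisfy SCQ.*

*(i) If $y\in\mathcal F_D(q)\setminus\mathcal F_D^*(q)$, every neighborhood of $y$ contains a point $w$ with $f(z,w)<f(z,y)$ and $g_t(z,w)<\beta_t$ for all $t\in D$.*

*(ii) If $q^k\to q$, $y^k\in\mathcal F_D^*(q^k)$ and $y^k\to y$, then $y\in\mathcal F_D^*(q)$.*

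*Proof.* (i) Take a feasible point better than $y$ and move it slightly towards a Slater point. This gives a strictly feasible point $w'$ which is still better than $y$. Every point of the segment $]y,w']$ satisfies the required inequalities.

(ii) The point $y$ is feasible. If it were not optimal, the point $w$ from (i) would be feasible for $P_D(q^k)$ and better than $y^k$ for large $k$. □

The *nominal subproblems* are those indexed by the family

$$\mathcal T:=\big\{D\subset T_{\bar p}(\bar x)\ \big|\ |D|=\min\{n,|T_{\bar p}(\bar x)|\},\ D\text{ is a KKT set at }(\bar z,\bar x)\big\}.$$

**Definition 2.3.** In the case (1.2), ENC holds at $(\bar p,\bar x)$ if SCQ holds at $\bar p$ and no $D\subset T_{\bar p}(\bar x)$ with $|D|<n$ is a KKT set at $(\bar c,\bar x)$.

Under ENC, all members of $\mathcal T$ have $n$ elements. In our notation, [7, Thm. 3.6] states that

$$\operatorname{lip}\mathcal F^*(\bar p,\bar x)=\sup_{D\in\mathcal T}\operatorname{lip}\mathcal F_D^*(\bar p_D,\bar x), \tag{2.2}$$

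provided that $T$ is finite, the perturbations are canonical, and ENC holds.

We shall also use the *Lipschitz lower semicontinuity modulus* $\operatorname{liplsc}\mathcal M(p,x)$ (see [5, 13]). It is the infimum of those $\kappa\ge0$ such that $d(x,\mathcal M(p'))\le\kappa\|p'-p\|$ for all $p'$ near $p$. The definitions show that $\operatorname{liplsc}\mathcal M\le\operatorname{lip}\mathcal M$ and that $\operatorname{lip}\mathcal M$ is upper semicontinuous on the graph of $\mathcal M$.

Finally, recall Helly's theorem: a finite family of convex subsets of $\mathbb R^n$ has a common point whenever every subfamily with at most $n+1$ members has one [16, Thm. 21.6]. The sets need not be closed.

## 3 Lipschitz Modulus via Subproblems with at Most $n$ Constraints

We first show that subproblems inherit the Aubin property, with neighborhoods independent of the subproblem. As in [7] and [4], the idea is to relax the omitted constraints. In our setting, continuity of $b$ prevents a uniform relaxation near $D$, so a limiting argument is needed.

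**Proposition 3.1.** *Assume that SCQ holds at $\bar p$ and let $\kappa>\operatorname{lip}\mathcal F^*(\bar p,\bar x)$. There exists $\varepsilon>0$ such that $\operatorname{lip}\mathcal F_D^*(q,x)\le\kappa$ whenever $D\subset T$ is finite, $x\in\mathcal F_D^*(q)$, $\|q-\bar p_D\|<\varepsilon$ and $\|x-\bar x\|<\varepsilon$.*

*Proof.* Choose $\mu>0$ such that (1.3) holds for $\mathcal F^*$ when $V$ and $U$ are the closed balls of radii $7\mu$ and $\mu$ around $\bar p$ and $\bar x$. Since $T$ is compact, there is $\eta\in\,]0,\mu]$ with

$$g_t(z,y)\le\bar b_t+\mu\quad\text{for all }t\in T,\ \|z-\bar z\|\le\eta,\ \|y-\bar x\|\le\eta. \tag{3.1}$$

Put $\varepsilon:=\min\{\varepsilon_0,\eta/(1+2\kappa)\}$. Let $D$, $q=(z,\beta)$ and $x$ be as in the statement, and let $q'=(z',\beta')$ satisfy $\|q'-\bar p_D\|<\varepsilon$. Since these data are arbitrary, it suffices to find $y\in\mathcal F_D^*(q')$ with $\|y-x\|\le\kappa\|q'-q\|$.

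Tietze's theorem provides $e,h\in C(T,\mathbb R)$ with

$$e_D=\beta,\qquad\|e-\bar b\|_\infty\le\mu,\qquad h_D=\beta'-\beta,\qquad\|h\|_\infty=\|\beta'-\beta\|_\infty\le2\mu.$$

With the convention $d(t,\varnothing)=+\infty$, define

$$b_t^k:=\max\{e_t,g_t(z,x)\}+\min\{k\,d(t,D),4\mu\},\qquad t\in T,\ k=1,2,\dots$$

Each $b^k$ is continuous, $b_D^k=\beta$, and $x\in\mathcal F(z,b^k)$. Hence $x\in\mathcal F^*(z,b^k)$. By (3.1), both $b^k$ and $b^k+h$ are within $7\mu$ of $\bar b$. As optimal sets are closed, (1.3) yields

$$y^k\in\mathcal F^*(z',b^k+h)\quad\text{with}\quad\|y^k-x\|\le\kappa\|q'-q\|.$$

Along a subsequence, $y^k\to y\in\mathcal F_D(q')$, with $\|y-x\|\le\kappa\|q'-q\|$ and therefore $\|y-\bar x\|<\eta$.

Suppose that $y\notin\mathcal F_D^*(q')$. Lemma 2.2(i) gives a point $w$, strictly feasible for $P_D(q')$, with $\|w-\bar x\|<\eta$ and $f(z',w)<f(z',y)$. The open set

$$N:=\{t\in T\mid g_t(z',w)<e_t+h_t\}$$

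contains $D$. For $t\in N$ we have $g_t(z',w)\le b_t^k+h_t$ for all $k$. On the compact set $T\setminus N$, the distance to $D$ is bounded away from zero. Thus, for large $k$ and all $t\notin N$,

$$b_t^k+h_t\ge(\bar b_t-\mu)+4\mu-2\mu=\bar b_t+\mu\ge g_t(z',w).$$

So $w\in\mathcal F(z',b^k+h)$ for large $k$, which gives $f(z',y^k)\le f(z',w)$. In the limit this contradicts $f(z',w)<f(z',y)$. □

For the reverse estimate we cannot identify the optimal set of the whole problem with that of a subproblem, as is done in [7], because solutions need not be unique. Instead, we apply Helly's theorem to a set which records both the objective value and the distance to a reference point. The use of Helly's theorem to discard constraints is classical [14], and lexicographic objectives are a familiar device in that context [1].

**Lemma 3.2.** *Let $J\subset T$ be finite, let $P_J(q)$ satisfy SCQ, and let $x\in\mathcal F_J^*(q)$. Denote by $I\subset J$ the set of indices active at $x$, and put*

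$$\mathcal D:=\{D\subset I\mid|D|\le n,\ x\in\mathcal F_D^*(q_D)\}.$$

*Then*

$$\operatorname{liplsc}\mathcal F_J^*(q,x)\le\max_{D\in\mathcal D}\operatorname{liplsc}\mathcal F_D^*(q_D,x).$$

*Proof.* By Lemma 2.1, $\mathcal D\ne\varnothing$. Let $\kappa$ be a real number larger than the maximum, and write $q=(z,\beta)$. For each $D\subset I$ with $|D|\le n$ and $D\notin\mathcal D$, use Lemma 2.2(i) to fix a point $w_D$, strictly feasible for $P_D(q_D)$, with $f(z,w_D)<f(z,x)$.

Given $q'=(z',\beta')$, let $B$ be the closed ball with center $x$ and radius $\kappa\|q'-q\|$. Only finitely many sets $D$ are involved. Hence, for all $q'$ close enough to $q$, the following hold:

(a) $\mathcal F_J(q')\ne\varnothing$, and every point of $B$ satisfies the constraints of $P_J(q')$ indexed by $J\setminus I$;

(b) for each $D\in\mathcal D$ there is $y_D\in\mathcal F_D^*(q'_D)\cap B$;

(c) each $w_D$ belongs to $\mathcal F_D(q'_D)$ and satisfies $f(z',w_D)<\min_Bf(z',\cdot)$.

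Fix such a $q'$ and let $v$ be the optimal value of $P_I(q'_I)$. By (a) and (b), $f(z',y_D)\le v<+\infty$ for all $D\in\mathcal D$. Then (c) gives $f(z',w_D)<v$ for all the points $w_D$. Consequently, all the points $y_D$ and $w_D$ lie in

$$C:=\{y\in\mathbb R^n\mid f(z',y)<v\}\cup\{y\in B\mid f(z',y)\le v\}.$$

This set is convex. Indeed, both parts are convex, and a proper convex combination of a point of the first part and a point of the second lies in the first.

Consider the family formed by $C$ and the sets $\{y\mid g_t(z',y)\le\beta'_t\}$, $t\in I$. A subfamily not containing $C$ has a common point by (a). A subfamily consisting of $C$ and at most $n$ other sets, indexed by $D$, has the common point $y_D$ or $w_D$. By Helly's theorem there exists $y\in C\cap\mathcal F_I(q'_I)$.

Feasibility gives $f(z',y)\ge v$. Hence $y\in B$ and $y\in\mathcal F_I^*(q'_I)$. By (a), $y$ is feasible for $P_J(q')$, and therefore optimal for it. Thus $d(x,\mathcal F_J^*(q'))\le\kappa\|q'-q\|$. □

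For $\varepsilon>0$, let $\mathcal K_\varepsilon$ be the set of triples $(D,q,x)$ such that $D\subset T$, $|D|\le n$, and, for some $z\in Z$,

$$q=(z,g_D(z,x)),\qquad x\in\mathcal F_D^*(q),\qquad\|q-\bar p_D\|<\varepsilon,\qquad\|x-\bar x\|<\varepsilon.$$

Such a triple describes a subproblem close to the nominal data, all of whose constraints are active at its solution $x$. We can now state the main result.

**Theorem 3.3.** *For the model (1.1), let $\bar x\in\mathcal F^*(\bar p)$ and assume that SCQ holds at $\bar p$. Then, in $[0,+\infty]$,*

$$\operatorname{lip}\mathcal F^*(\bar p,\bar x)=\lim_{\varepsilon\downarrow0}\ \sup_{(D,q,x)\in\mathcal K_\varepsilon}\operatorname{lip}\mathcal F_D^*(q,x)=\lim_{\varepsilon\downarrow0}\ \sup_{(D,q,x)\in\mathcal K_\varepsilon}\operatorname{liplsc}\mathcal F_D^*(q,x). \tag{3.2}$$

*In particular, $\mathcal F^*$ has the Aubin property at $(\bar p,\bar x)$ if and only if these suprema are finite for some $\varepsilon>0$.*

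*Proof.* The limits exist by monotonicity. By Proposition 3.1 the first quantity is at least the second, which is at least the third. It remains to show that $\operatorname{lip}\mathcal F^*(\bar p,\bar x)\le\kappa$ for every real $\kappa$ larger than the third.

Choose $\varepsilon\in\,]0,\varepsilon_0]$ for which the last supremum in (3.2) is smaller than $\kappa$. By Lemma 3.2, for every finite $J\subset T$,

$$\operatorname{liplsc}\mathcal F_J^*(q,y)<\kappa\quad\text{if }y\in\mathcal F_J^*(q),\ \|q-\bar p_J\|<\varepsilon,\ \|y-\bar x\|<\varepsilon. \tag{3.3}$$

Put $\delta:=\varepsilon/(1+2\kappa)$. Take $p$ and $p'=(z',b')$ at distance less than $\delta$ from $\bar p$, and $x\in\mathcal F^*(p)$ with $\|x-\bar x\|<\delta$. Set $r:=\kappa\|p'-p\|$. We shall find a point of $\mathcal F^*(p')$ within distance $r$ of $x$. Note that $\|y-x\|\le r$ implies $\|y-\bar x\|<\varepsilon$.

By Lemma 2.1 there is a finite $J_0\subset T$ with $x\in\mathcal F_{J_0}^*(p_{J_0})$. Then $x\in\mathcal F_J^*(p_J)$ for every finite $J\supset J_0$. Fix such a $J$, put $q(\tau):=(1-\tau)p_J+\tau p'_J$, and consider

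$$\Theta:=\{\tau\in[0,1]\mid\text{some }y\in\mathcal F_J^*(q(\tau))\text{ satisfies }\|y-x\|\le\tau r\}.$$

We use a standard continuation argument. The set $\Theta$ contains $0$, and it is closed by Lemma 2.2(ii) and the compactness of balls. Let $\tau$ be its maximum and $y$ an associated point. If $\tau<1$, then (3.3) gives, for $\tau'>\tau$ close to $\tau$, a point $y'\in\mathcal F_J^*(q(\tau'))$ with $\|y'-y\|\le(\tau'-\tau)r$. Then $\tau'\in\Theta$, a contradiction. Hence $1\in\Theta$.

Let $v$ be the optimal value of $P(p')$, which is at least that of each $P_J(p'_J)$. We have shown that the compact sets

$$Y_J:=\{y\in\mathcal F_J(p'_J)\mid\|y-x\|\le r,\ f(z',y)\le v\},\qquad J\supset J_0\text{ finite},$$

are nonempty. Since $Y_J\cap Y_{J'}=Y_{J\cup J'}$, they have a common point. That point is feasible for $P(p')$, has value at most $v$, and lies within distance $r$ of $x$. This proves (1.3) with constant $\kappa$. □

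For finitely many constraints the limit can be removed.

**Corollary 3.4.** *For the model (1.1), assume that $T$ is finite and that SCQ holds at $\bar p$. Then*

$$\operatorname{lip}\mathcal F^*(\bar p,\bar x)=\max_{D\in\mathcal T}\operatorname{lip}\mathcal F_D^*(\bar p_D,\bar x).$$

*Proof.* Proposition 3.1 gives $\ge$. By Theorem 3.3 there are $(D_k,q^k,x^k)\in\mathcal K_{1/k}$ with $\operatorname{lip}\mathcal F_{D_k}^*(q^k,x^k)\to\operatorname{lip}\mathcal F^*(\bar p,\bar x)$. We may assume that $D_k=D$ is constant. Continuity yields $D\subset T_{\bar p}(\bar x)$, and Lemma 2.2(ii) yields $\bar x\in\mathcal F_D^*(\bar p_D)$. By Lemma 2.1, $D$ is a KKT set at $(\bar z,\bar x)$, so it is contained in some $D'\in\mathcal T$. Then

$$\operatorname{lip}\mathcal F^*(\bar p,\bar x)\le\operatorname{lip}\mathcal F_D^*(\bar p_D,\bar x)\le\operatorname{lip}\mathcal F_{D'}^*(\bar p_{D'},\bar x).$$

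The first inequality follows from upper semicontinuity of the modulus. The second is Proposition 3.1 with $D'$ in the role of $T$. □

To illustrate the set-valued case, consider the linear semi-infinite problem

$$\operatorname{Inf}\ \langle c,x\rangle\quad\text{s.t.}\quad\langle a_t,x\rangle\le b_t,\quad t\in T, \tag{3.4}$$

where $c$ and the continuous function $t\mapsto a_t$ are fixed, and only $b$ is perturbed. Let $\mathcal B_\varepsilon$ consist of the sets $D\subset\{t\mid\bar b_t-\langle a_t,\bar x\rangle<\varepsilon\}$ such that $(a_t)_{t\in D}$ is linearly independent and $-c=\sum_{t\in D}\lambda_ta_t$ for some, necessarily unique, $\lambda\ge0$. For these sets put

$$M_D:=\Big\{\mu\in\mathbb R^D\ \Big|\ \Big\|\sum_{t\in D}\mu_ta_t\Big\|_*\le1,\ \ \mu_t\ge0\text{ whenever }\lambda_t=0\Big\},\qquad H_D:=\max_{\mu\in M_D}\|\mu\|_1,$$

with $H_\varnothing=0$. When $c=0_n$, $\mathcal F^*$ is the feasible set mapping, whose modulus was computed in [3].

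**Corollary 3.5.** *For problem (3.4), assume that SCQ holds at $\bar b$. Then, at every $\bar x\in\mathcal F^*(\bar b)$,*

$$\operatorname{lip}\mathcal F^*(\bar b,\bar x)=\lim_{\varepsilon\downarrow0}\ \sup_{D\in\mathcal B_\varepsilon}H_D.$$

*Proof.* Let $A_D$ be the matrix with rows $a_t$, $t\in D$. For $D\in\mathcal B_\varepsilon$, the set $\mathcal F_D^*(\beta)$ consists of the solutions of $A_Dy\le\beta$ with equality wherever $\lambda_t>0$. It is nonempty, and minimum norm duality gives

$$d(y,\mathcal F_D^*(\beta))=\max_{\mu\in M_D}\langle\mu,A_Dy-\beta\rangle.$$

If $y\in\mathcal F_D^*(\beta')$, then $\langle\mu,A_Dy-\beta'\rangle\le0$ on $M_D$, so this distance is at most $H_D\|\beta-\beta'\|_\infty$. Equality holds for $y=x$, $\beta'=A_Dx$ and $\beta=\beta'-\tau\operatorname{sign}\mu$, where $\mu$ attains $H_D$ and $\tau>0$. Thus $\operatorname{lip}\mathcal F_D^*(A_Dx,x)=H_D$ for all $x$. Since $(D,A_D\bar x,\bar x)\in\mathcal K_\varepsilon$, Theorem 3.3 yields $\ge$.

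Conversely, let $(D,A_Dx,x)\in\mathcal K_\varepsilon$ with $\varepsilon\le\varepsilon_0$. By Lemma 2.1, $-c\in\operatorname{cone}\{a_t\mid t\in D\}$. Suppose that the rows of $A_D$ are dependent. The problem $P_D$ and its subproblems descend to $\mathbb R^n/\ker A_D$, and the quotient norm leaves their moduli unchanged. This quotient has dimension less than $|D|$. Corollary 3.4, applied in it, gives a proper subset of $D$ which is a KKT set and has the same modulus. After finitely many steps we reach a member of $\mathcal B_{L\varepsilon}$, where $L:=1+\max_t\|a_t\|_*$. Now Theorem 3.3 yields $\le$. □

## 4 The Case of Canonical Perturbations

In this section we assume (1.2), so that $\bar p=(\bar c,\bar b)$. We call $(D,q,x)\in\mathcal K_\varepsilon$ *minimal* if $x\notin\mathcal F_{D'}^*(q_{D'})$ for every $D'\subsetneq D$. According to [4], the minimal subproblems at the nominal point do not determine the modulus. We show that those at nearby points do. The tool is a variant of the gluing arguments of Hager [12] and Li [15], in which nothing is assumed about the sets to be glued.

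**Lemma 4.1.** *Let $\psi:[0,1]\to\mathbb R$ be continuous and let $[0,1]=E_1\cup\dots\cup E_m$. Suppose that, for each $j$ and each $\tau\in E_j$, one has $|\psi(\tau')-\psi(\tau)|\le L|\tau'-\tau|$ for all $\tau'\in E_j$ close enough to $\tau$. Then $\psi$ is Lipschitz with constant $L$.*

*Proof.* Let $E_j^k$ be the set of $\tau\in E_j$ for which the inequality holds whenever $\tau'\in E_j$ and $|\tau'-\tau|\le1/k$. Splitting an interval $I\subset[0,1]$ into pieces of length at most $1/k$ shows that $\psi(E_j^k\cap I)$ has Lebesgue outer measure at most $L\operatorname{length}(I)$. These sets increase to $\psi(E_j\cap I)$, which therefore obeys the same bound. So the interval $\psi(I)$ has length at most $mL\operatorname{length}(I)$, and $\psi$ is Lipschitz. Each $E_j$ has at most countably many isolated points. Hence $|\psi'|\le L$ almost everywhere, and the claim follows. □

**Theorem 4.2.** *Assume (1.2) and that SCQ holds at $\bar p$. Then (3.2) remains true when both suprema are restricted to minimal triples.*

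*Proof.* Let $\varepsilon\le\varepsilon_0$, and suppose that $\operatorname{liplsc}\mathcal F_D^*(q,x)<\kappa<+\infty$ for all minimal triples in $\mathcal K_\varepsilon$. Fix $J\subset T$ with $|J|\le n$, and let $\Gamma$ be the set of pairs $(q,x)$ in the graph of $\mathcal F_J^*$ with $\|q-\bar p_J\|<\varepsilon$ and $\|x-\bar x\|<\varepsilon$. By Theorem 3.3 it suffices to prove that $\operatorname{lip}\mathcal F_J^*\le\kappa$ on $\Gamma$.

Let $(q,x)\in\Gamma$, with $q=(c,\beta)$. By Lemma 2.1 there is $D\subset J$ such that $(D,q_D,x)$ is a minimal triple. Given $u\in\mathbb R^n$, our hypothesis provides points $x_\tau\in\mathcal F_D^*(c+\tau u,\beta_D)$ tending to $x$ as $\tau\downarrow0$. For any $y\in\mathcal F_D^*(q_D)$, adding the optimality inequalities of $x_\tau$ and $y$ gives $\langle u,x_\tau-y\rangle\le0$. Letting $\tau\downarrow0$, and since $u$ is arbitrary, we get $y=x$. Thus

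$$\mathcal F_J^*(q)=\mathcal F_D^*(q_D)=\{x\}. \tag{4.1}$$

Fix one such $D$ and denote it by $D(q)$.

Next, add to $P_J$ the constraint $\|y-x\|\le r$, with any $r>0$. At $q$ the enlarged problem satisfies SCQ and has the unique solution $x$. By compactness it is solvable for $q'$ near $q$, and its solutions tend to $x$ as $q'\to q$, by Lemma 2.2(ii). The added constraint is then inactive, so these points solve $P_J(q')$. Together with (4.1), this shows that $\Gamma$ is the graph of a continuous function $s$, which coincides with $\mathcal F_J^*$ on an open set of parameters.

Let $q(\tau)=(1-\tau)q^0+\tau q^1$, $\tau\in[0,1]$, be a segment in that open set. For $\|u\|_*\le1$ put $\psi(\tau):=\langle u,s(q(\tau))\rangle$, and for $D\subset J$ put $E_D:=\{\tau\mid D(q(\tau))=D\}$. On $E_D$ we have $\mathcal F_D^*(q(\tau)_D)=\{s(q(\tau))\}$ by (4.1). Hence Lemma 4.1 applies with $L=\kappa\|q^1-q^0\|$. Taking the supremum over $u$ gives $\|s(q^1)-s(q^0)\|\le\kappa\|q^1-q^0\|$. □

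We now evaluate (3.2) under ENC. Sets of $n$ indices are enumerated as $D=(t_1,\dots,t_n)$, and their convergence is understood in $T^n$. For such a $D$ we use the following notation:

- $\Pi_D(x)$ is the set of $n\times n$ matrices whose $i$-th row lies in $\partial g_{t_i}(x)$ for each $i$.
- $\partial_Bg_D(x)$ is the set of limits of Jacobians $\nabla g_D(x^k)$, where $x^k\to x$ and $g_D$ is differentiable at each $x^k$.
- $\|A^{-1}\|:=\max\{\|A^{-1}\beta\|\mid\|\beta\|_\infty\le1\}$.

The multifunctions $\partial f_0$ and $(t,x)\mapsto\partial g_t(x)$ are locally bounded and have closed graphs [16, Thm. 24.5]. In particular, $\partial_Bg_D(x)$ is a nonempty compact subset of $\Pi_D(x)$.

The stability of KKT sets under ENC was established in [8]. We prove the version needed here, together with a formula for the moduli of the subproblems. The inversion step follows the idea of Clarke's inverse function theorem [11].

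**Lemma 4.3.** *Assume that ENC holds at $(\bar p,\bar x)$.*

*(i) If $(D_k,q^k,x^k)\in\mathcal K_{1/k}$, then along a subsequence $|D_k|=n$ and $D_k\to D\in\mathcal T$.*

*(ii) Let $D\in\mathcal T$. Every matrix in $\Pi_D(\bar x)$ is invertible. For all $(D',c,x)$ close enough to $(D,\bar c,\bar x)$, one has $x\in\mathcal F_{D'}^*(c,g_{D'}(x))$ and*

$$\operatorname{lip}\mathcal F_{D'}^*\big((c,g_{D'}(x)),x\big)=\max\{\|A^{-1}\|\mid A\in\partial_Bg_{D'}(x)\}. \tag{4.2}$$

*Proof.* Since subdifferentials are convex, the KKT condition for $\{t_1,\dots,t_m\}$ at $(c,x)$ can be written as

$$c+u_0+\sum_{i=1}^m\lambda_iu_i=0_n,\qquad u_0\in\partial f_0(x),\quad u_i\in\partial g_{t_i}(x),\quad\lambda_i\ge0.$$

If $g_{t_i}(x)\ge\bar b_{t_i}-\varepsilon_0$ for all $i$, then (2.1) gives $\langle u_i,x^0-x\rangle\le-\varepsilon_0$, whence

$$\varepsilon_0\sum_{i=1}^m\lambda_i\le\langle c+u_0,x^0-x\rangle. \tag{4.3}$$

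(i) For large $k$, Lemma 2.1 gives such a representation for $D_k$ at $x^k$. By (4.3) we can pass to a subsequence along which $|D_k|$ is constant and the indices, subgradients and multipliers converge. The limit indices are active and form a KKT set at $(\bar c,\bar x)$. By ENC there must be $n$ distinct ones.

(ii) Let $K:=\partial f_0(\bar x)\times\Pi_D(\bar x)$, a compact convex set. Let $K'$ consist of those $(u_0,A)\in K$ with $\bar c+u_0+A^{\top}\lambda=0_n$ for some $\lambda\ge0$. This set is nonempty, and it is closed by (4.3). By ENC and Carathéodory's theorem, each of its elements satisfies, with $c=\bar c$,

$$A\text{ is invertible and all coordinates of }\lambda:=-(A^\top)^{-1}(c+u_0)\text{ are positive.} \tag{4.4}$$

Condition (4.4) is open, so $K'$ is also open in $K$. Therefore $K'=K$.

By compactness of $K$ and upper semicontinuity of the subdifferentials, there are an open ball $U$ around $\bar x$ and a constant $M$ with the following property. For all $(D',c)$ near $(D,\bar c)$, condition (4.4) and the bound $\|A^{-1}\|\le M$ hold whenever $u_0\in\partial f_0(U)$ and the $i$-th row of $A$ lies in $\partial g_{t'_i}(U)$ for each $i$.

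Let $x\in U$, $u_0\in\partial f_0(x)$ and $A\in\Pi_{D'}(x)$. By (4.4), $x$ solves $P_{D'}(c,g_{D'}(x))$. Any solution $y$ satisfies $A(y-x)\le0$ and

$$\langle\lambda,A(y-x)\rangle=-\langle c+u_0,y-x\rangle\ge0.$$

Hence $A(y-x)=0$, and the solution is unique.

For $x,y\in U$, the mean value theorem applied to each $g_{t'_i}$ gives $g_{D'}(y)-g_{D'}(x)=A(y-x)$, where the $i$-th row of $A$ lies in $\partial g_{t'_i}(U)$. Thus $\|y-x\|\le M\|g_{D'}(y)-g_{D'}(x)\|_\infty$. By invariance of domain, $g_{D'}$ maps $U$ onto an open set, on which it has a Lipschitz inverse $\varphi$. On that set $\mathcal F_{D'}^*(c,\beta)=\{\varphi(\beta)\}$ for all $c$ near $\bar c$.

The best Lipschitz constant of $\varphi$ on an open ball is the supremum of the norms of its Jacobians there. Since $\varphi$ and $g_{D'}|_U$ are mutually inverse Lipschitz maps, $\varphi$ is differentiable at $g_{D'}(y)$ exactly when $g_{D'}$ is differentiable at $y$, and the two Jacobians are inverse to each other. Shrinking the ball to $g_{D'}(x)$ proves (4.2). □

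Let $\mathcal A$ be the set of all limits

$$A=\lim_k\nabla g_{D_k}(x^k),\qquad\text{where }x^k\to\bar x,\quad D_k\to D\in\mathcal T,$$

and $g_{D_k}$ is differentiable at $x^k$. The indices in $D_k$ need not be active. We also put

$$\kappa_-:=\sup_{D\in\mathcal T}\operatorname{lip}\mathcal F_D^*(\bar p_D,\bar x),\qquad\kappa_+:=\max\{\|A^{-1}\|\mid D\in\mathcal T,\ A\in\Pi_D(\bar x)\}.$$

Under ENC this maximum exists, because $\mathcal T$ is compact in $T^n$ by Lemma 4.3(i). The question in [7] is whether the modulus always equals $\kappa_-$.

**Theorem 4.4.** *Assume (1.2) and that ENC holds at $(\bar p,\bar x)$. Then*

$$\kappa_-\le\operatorname{lip}\mathcal F^*(\bar p,\bar x)=\max_{A\in\mathcal A}\|A^{-1}\|\le\kappa_+. \tag{4.5}$$

*Proof.* The first inequality comes from Proposition 3.1. The last holds because every $A\in\mathcal A$ belongs to $\Pi_D(\bar x)$ for some $D\in\mathcal T$.

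Let $A=\lim_k\nabla g_{D_k}(x^k)\in\mathcal A$ and put $q^k:=(\bar c,g_{D_k}(x^k))$. By Lemma 4.3(ii), for every $\varepsilon>0$ and all large $k$ we have $(D_k,q^k,x^k)\in\mathcal K_\varepsilon$ and

$$\operatorname{lip}\mathcal F_{D_k}^*(q^k,x^k)\ge\|\nabla g_{D_k}(x^k)^{-1}\|.$$

Theorem 3.3 gives $\operatorname{lip}\mathcal F^*(\bar p,\bar x)\ge\|A^{-1}\|$.

Conversely, choose $(D_k,q^k,x^k)\in\mathcal K_{1/k}$ whose moduli tend to $\operatorname{lip}\mathcal F^*(\bar p,\bar x)$. By Lemma 4.3(i) we may assume that $D_k\to D\in\mathcal T$. By (4.2), for large $k$ there is a differentiability point $y^k$ of $g_{D_k}$ with $\|y^k-x^k\|<1/k$ and

$$\big|\,\|\nabla g_{D_k}(y^k)^{-1}\|-\operatorname{lip}\mathcal F_{D_k}^*(q^k,x^k)\big|<1/k.$$

These Jacobians are bounded. Any cluster point $A$ belongs to $\mathcal A$ and satisfies $\|A^{-1}\|=\operatorname{lip}\mathcal F^*(\bar p,\bar x)$. □

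**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, equality (2.2) holds in each of the following cases.*

*(a) For every $D\in\mathcal T$, the sum of the subspaces $V_t:=\operatorname{span}(\partial g_t(\bar x)-\partial g_t(\bar x))$, $t\in D$, is direct. In this case $\kappa_-=\kappa_+$.*

*(b) For every $t\in T_{\bar p}(\bar x)$ and $\eta>0$ there are neighborhoods $N$ of $t$ and $U$ of $\bar x$ such that $g_s-g_t$ is Lipschitz on $U$ with constant $\eta$ for all $s\in N$.*

*Proof.* (a) Fix $D\in\mathcal T$. On $\Pi_D(\bar x)$, the function $\|A^{-1}\|=\|\operatorname{adj}A\|/|\det A|$ is quasiconvex in each row, being a convex function of that row divided by a positive affine one. So its maximum is attained at a matrix whose rows are extreme points of the corresponding subdifferentials. Extreme points of a compact convex set are limits of exposed points [16, Thm. 18.6]. By (4.2), it therefore suffices to show that $A\in\partial_Bg_D(\bar x)$ whenever each row $u_i$ is the unique maximizer of some $\langle\cdot,d_i\rangle$ on $\partial g_{t_i}(\bar x)$.

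Since the sum is direct, there is one vector $d$ with $\langle\cdot,d\rangle=\langle\cdot,d_i\rangle$ on $V_{t_i}$ for all $i$. It exposes all the points $u_i$ at once. Choose differentiability points $x^k=\bar x+d^k/k$ of $g_D$ with $d^k\to d$. Monotonicity gives $\langle\nabla g_{t_i}(x^k)-u_i,d^k\rangle\ge0$. Hence any cluster point $u$ of $\nabla g_{t_i}(x^k)$ lies in $\partial g_{t_i}(\bar x)$ and satisfies $\langle u-u_i,d\rangle\ge0$, so $u=u_i$. Thus $\nabla g_D(x^k)\to A$.

(b) Let $A=\lim_k\nabla g_{D_k}(x^k)\in\mathcal A$, with $D_k\to D\in\mathcal T$. The gradient of a finite convex function exists almost everywhere and is continuous relative to the set where it exists. Moving each $x^k$ slightly, we may thus assume that $g_D$ is also differentiable at $x^k$. The hypothesis gives $\nabla g_{D_k}(x^k)-\nabla g_D(x^k)\to0$. So $A\in\partial_Bg_D(\bar x)$, and $\|A^{-1}\|\le\kappa_-$ by (4.2). □

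Condition (a) holds if each $D\in\mathcal T$ contains at most one constraint that is nondifferentiable at $\bar x$. This covers the case $n=1$, as well as linear constraints in any dimension. In general, however, inactive constraints can raise the modulus all the way to $\kappa_+$.

**Proposition 4.6.** *Under the hypotheses of Theorem 4.4, one can add countably many constraints, each redundant at $\bar p$ and inactive at $\bar x$, so that the enlarged problem satisfies the same hypotheses, has the same $\kappa_-$ and $\kappa_+$, and has Lipschitz modulus $\kappa_+$.*

*Proof.* Let $\kappa_+$ be attained at $D=(t_1,\dots,t_n)\in\mathcal T$ and at $A\in\Pi_D(\bar x)$ with rows $u_i$. Identify $T$ with $T\times\{0\}\subset T\times[0,1]$ and add the indices $(t_i,1/k)$, for $1\le i\le n$ and $k\ge1$. The resulting index set is compact. Define

$$g_{(t_i,1/k)}(x):=\max\Big\{g_{t_i}(x)-\frac1k,\ g_{t_i}(\bar x)+\langle u_i,x-\bar x\rangle\Big\},\qquad\bar b_{(t_i,1/k)}:=\bar b_{t_i}+\frac1k.$$

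These functions are convex and lie between $g_{t_i}-1/k$ and $g_{t_i}$. Hence the data remain continuous, Slater points are preserved, and the new constraints are redundant and inactive. In particular ENC, $\mathcal T$ and $\kappa_\pm$ are unchanged. Near $\bar x$, the function $g_{(t_i,1/k)}$ is affine with gradient $u_i$. So $A$ belongs to the set $\mathcal A$ of the enlarged problem, and (4.5) completes the proof. □

The following example shows that (2.2) can fail by an arbitrarily large factor, with only two nondifferentiable active constraints.

**Example 4.7.** Give $\mathbb R^2$ the maximum norm and fix $\alpha\in\,]0,1[$. Let $T=\{-1,1\}\times[0,1]$, $f_0\equiv0$, $\bar c=(0,-1)$ and $\bar x=0_2$. With $[\cdot]_+$ denoting the positive part, put

$$g_{(\sigma,s)}(x):=x_2+\sigma\alpha x_1+(1-\alpha)\big[\sigma x_1+s^2-sx_2\big]_+,\qquad\bar b_{(\sigma,s)}:=s.$$

Since $g_{(\sigma,s)}(0,-1)\le s-\alpha$, SCQ holds. Since $g_{(\sigma,s)}(\bar x)=(1-\alpha)s^2$, the active set is $D=\{(1,0),(-1,0)\}$. Moreover,

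$$\partial g_{(\sigma,0)}(\bar x)=\{(\sigma a,1)\mid\alpha\le a\le1\}.$$

The vector $-\bar c$ lies in the cone generated by these two segments together, but not in the cone generated by either one. Hence $\bar x$ is optimal, ENC holds, and $\mathcal T=\{D\}$.

The gradient of $g_{(\sigma,s)}$ is $(\sigma\alpha,1)$ where the expression in brackets is negative, and $(\sigma,1-(1-\alpha)s)$ where it is positive. It does not exist elsewhere. So every element of $\mathcal A$ has the form

$$A(a,a')=\begin{pmatrix}a&1\\-a'&1\end{pmatrix},\qquad a,a'\in\{\alpha,1\}.$$

The solution of $A(a,a')x=\beta$ is

$$x_1=\frac{\beta_1-\beta_2}{a+a'},\qquad x_2=\frac{a'\beta_1+a\beta_2}{a+a'},$$

so that $\|A(a,a')^{-1}\|=2/(a+a')$.

The Jacobian of $g_D$ is $A(1,\alpha)$ for $x_1>0$ and $A(\alpha,1)$ for $x_1<0$. On the other hand, for $s>0$ the pair of constraints $(1,s),(-1,s)$ has Jacobian $A(\alpha,\alpha)$ at $x=(0,2s)$. Letting $s\downarrow0$ shows that $A(\alpha,\alpha)\in\mathcal A$. By (4.2) and (4.5),

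$$\sup_{D\in\mathcal T}\operatorname{lip}\mathcal F_D^*(\bar p_D,\bar x)=\frac2{1+\alpha}<\frac1\alpha=\operatorname{lip}\mathcal F^*(\bar p,\bar x).$$

The ratio between the two sides is unbounded as $\alpha\downarrow0$. For $n>2$, add variables $x_3,\dots,x_n$, each with cost coefficient $-1$ and constraint $x_j\le0$. ENC persists, the matrices acquire an identity block, and both values are unchanged.

In this example it would not be enough to vary the indices while keeping $x=\bar x$. Indeed, for $s>0$ the expression in brackets is positive near $\bar x$. Thus, as $D'\to D$, limits of elements of $\partial_Bg_{D'}(\bar x)$ have $a=1$ or $a'=1$, and their inverses have norm at most $2/(1+\alpha)$.

## 5 Conclusions

For the model (1.1), the Slater condition is all that is needed to reduce the Lipschitz modulus to subproblems with at most $n$ constraints. When $T$ is finite, the formula of [7] holds without ENC, without uniqueness of solutions, and with perturbations of all the data (Corollary 3.4). When $T$ is infinite, that formula can fail and is replaced by (3.2). Example 4.7 shows that both the indices and the point must be allowed to move in this limit.

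For canonical perturbations under ENC, (4.5) gives the exact modulus in terms of gradients of the constraints, with no d.c. decomposition. The bound $\kappa_+$ is the best upper bound that depends only on the objective and the active constraints (Proposition 4.6), and Corollary 4.5 gives conditions under which the nominal subproblems still suffice. Outside ENC and the linear case of Corollary 3.5, our results are reductions: the moduli of the subproblems remain to be evaluated from the structure of the data, as is done for quadratic programs in [4].
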